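# Extremal Processes for Control Problems with Several Lines of Business

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional diffusion whose drift and volatility are chosen from a compact, state-independent set, under nondegenerate noise and a net profit condition. For $d=1$, maximizing $\mu/\sigma^2$ is known to give a process which dominates all others after a time change. For $d\ge2$, different weighted sums of the coordinates call for different controls. Nevertheless, we construct one admissible process $X^*$ such that, for every admissible $X$ and every $\varepsilon\in(0,1]$, the process $X^*+C/\varepsilon$ dominates $(1+\varepsilon)\Lambda X$ in all coordinates after time changes. The constant $\Lambda$ is explicit and best possible for every such control set, and the order $1/\varepsilon$ cannot be improved in general. If each line has its own proportional reinsurance and investment, then $\Lambda=1$. For large initial capital $x$, extra capital of order $\sqrt{|x|}$ then lets this one strategy match the minimal probability of ruin of any line, of any weighted sum of lines, and of all lines together.

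**Key words.** Stochastic ordering, time change, multivariate ruin, reinsurance.

**AMS subject classifications.** 60E15, 93E20, 91G05.

## 1. Introduction

Let $X$ be the surplus of an insurer who chooses drift $\mu$ and volatility $\sigma$ from a given set. Pestien and Sudderth [12] showed that maximizing $\mu/\sigma^2$ maximizes the probability of reaching a goal before ruin. Bäuerle and Bayraktar [4] explained this by an ordering: after time changes, the resulting *extremal process* is stochastically larger than every admissible one. Hence one strategy solves many problems at once. For state-independent control sets they also treated drawdowns; see [1] for a state-dependent case.

We ask whether an extremal process exists when $X$ has $d$ coordinates, one for each line of business, and each time change acts on all coordinates together. There is an obvious obstacle. For a vector of weights $w\in\mathbb R^d_+$, the ruin probability of $w\cdot X$ is minimized by a control attaining
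$$R(w)=\min\Big\{\frac{|\sigma^\top w|^2}{2\,w\cdot\mu}:\ (\mu,\sigma)\in\mathcal K,\ w\cdot\mu>0\Big\},\tag{1.1}$$
and this control depends on $w$. Even for two independent lines, the retention levels which are best for each line need not be best for the total surplus.

It turns out that a strategy with memory can reconcile these aims, and that the only obstruction at large capital is a failure of subadditivity of $R$. Put
$$\Lambda=\sup\Big\{\frac{R(w_1+\dots+w_m)}{R(w_1)+\dots+R(w_m)}:\ m\ge1,\ w_j\in\mathbb R^d_+\setminus\{0\}\Big\}.\tag{1.2}$$
We assume that $\mathcal K$ is compact and independent of the state, that the noise is nondegenerate, and that each $w\cdot X$ can be given a positive drift. Theorem 2.4 then provides one admissible process $X^*$ with
$$(1+\varepsilon)\Lambda X\ \preceq\ X^*+\frac C\varepsilon\,(1,\dots,1)$$
for all admissible $X$ and all $\varepsilon\in(0,1]$, where $\preceq$ is the order of [4]. It also gives the corresponding comparison of drawdowns. Theorem 2.5 shows that $\Lambda$ can never be lowered, and that $1/\varepsilon$ is the right order if $\Lambda=1$ and $\{R=1\}$ contains a segment. Thus the error terms, which are absent for $d=1$, cannot be avoided in general.

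The work on controlling several lines that we know fixes one criterion in advance. Typically this is the ruin probability or adjustment coefficient of the total surplus [3, 10, 13], or a survival criterion for two companies [11]. For decay rates of multivariate hitting probabilities without control, see [8]. The closest multivariate ordering result is due to Fritz [9]. He compares random walks with bounded steps at a common large time, by means of their cumulant generating functions. Here whole controlled paths are compared, and the time change leaves only one relevant number in each direction. This number, the quotient in (1.1), is the riskiness of Aumann and Serrano [2] for a normal gamble.

We borrow three ideas from repeated games. The process $X^*$ updates a weight vector by Zinkevich's projected gradient rule [14]. The coupling reduces a vector inequality to scalar ones in changing directions, as in Blackwell's approachability theorem [5]. The lower bound of order $1/\varepsilon$ adapts the usual square-root lower bound for regret [7].

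Section 2 contains the construction and the two main theorems. In Section 3 we compute $\Lambda$ in some cases, and Section 4 treats ruin probabilities.

## 2. The Model

Vectors are ordered componentwise, and their coordinates carry superscripts. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$-norm, $e_i$ for the unit vectors, and $\mathbf 1=(1,\dots,1)$. Let $\mathcal K\subset\mathbb R^d\times\mathbb R^{d\times k}$ be a compact set of pairs $u=(\mu,\sigma)$. Throughout we assume:

**(A1)** $\sigma\sigma^\top$ is positive definite for every $(\mu,\sigma)\in\mathcal K$.

**(A2)** For every $w\in\mathbb R^d_+\setminus\{0\}$ there is $(\mu,\sigma)\in\mathcal K$ with $w\cdot\mu>0$.

Let $\mathcal A$ be the class of processes
$$X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,$$
defined on any filtered probability space, where $W$ is a $k$-dimensional Brownian motion and $u_t=(\mu_t,\sigma_t)\in\mathcal K$ is progressively measurable. The letters $C$ and $\kappa$ denote positive constants which depend only on $\mathcal K$ and may change from line to line.

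On the unit simplex, $1/R(w)=\max_{\mathcal K}2w\cdot\mu/|\sigma^\top w|^2$ is positive and Lipschitz. Hence $R$, with $R(0)=0$, is positively homogeneous, Lipschitz on $\mathbb R^d_+$ and comparable to $|\cdot|_1$. In particular $1\le\Lambda<\infty$. Fix a Borel selection $u(w)$ of minimizers in (1.1). For $w\in\mathbb R^d$ put
$$H_u(w)=\tfrac12|\sigma^\top w|^2-w\cdot\mu .$$
For $w\in\mathbb R^d_+\setminus\{0\}$ and $u\in\mathcal K$ we have
$$H_u(w)\ge\tfrac12|\sigma^\top w|^2\Big(1-\frac1{R(w)}\Big),\quad\text{with equality for }u=u(w).\tag{2.1}$$
Let $I^X(w)=-\inf_{t\ge0}w\cdot X_t$, and let $\mathcal E$ be a standard exponential variable. The process $w\cdot X$ has variance rate bounded away from zero, and its ratio of drift to variance is at most $1/(2R(w))$. The one-dimensional result [4, Theorem 4.1] therefore says that
$$I^X(w)\ge_{st}R(w)\,\mathcal E\qquad(X\in\mathcal A),\tag{2.2}$$
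with equality in law for the constant control $u(w)$.

We use the order of [4] in its coupling form.

**Definition 2.1.** For continuous $\mathbb R^d$-valued processes we write $X\preceq Y$ if they can be realized on one probability space, together with random increasing homeomorphisms $T,U$ of $[0,\infty)$, so that a.s. $X_{T(t)}\le Y_{U(t)}$ for all $t\ge0$.

Infima are unaffected by time changes. Thus, for $\lambda>0$,
$$\lambda X\preceq Y+c\mathbf 1\quad\Longrightarrow\quad I^Y(w)\le_{st}\lambda I^X(w)+c|w|_1 .\tag{2.3}$$

We next choose the set of weights used by $X^*$. Let
$$L=\{w\in\mathbb R^d_+:R(w)\le1\},\qquad \hat L=\Lambda^{-1}\operatorname{conv}L .$$
By (1.2), $\Lambda^{-1}L\subset\hat L\subset L$. Take $\rho>0$ such that $R(\Lambda w)<1$ whenever $w\ge0$ and $|w|_1\le\rho$, and put
$$G=\{w\in\hat L:|w|_1\ge\rho\}.$$
This set is compact and convex, contains every $\rho e_i$, and does not contain $0$. Let $\Pi$ be the Euclidean projection onto $G$, and let $\ell$ be a Lipschitz constant of $w\mapsto R(\Lambda w)$. Every $v\in G$ satisfies:

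**(G1)** If $R(\Lambda v)<1$, then $(1+s)v\in G$ for small $s>0$.

**(G2)** If $R(\Lambda v)\ge1$ and $v^i>0$, then $(v-se_i)/(1+\ell s)\in G$ for small $s>0$.

The first property is immediate. For the second, write $v$ as a convex combination $\sum_jp_jz_j$ with $z_j\in\Lambda^{-1}L$. For $s\le v^i$ put $s_j=sz_j^i/v^i$. Then $z_j-s_je_i\in(1+\ell s_j)\hat L$ and $\sum_jp_js_j=s$, so convexity gives $v-se_i\in(1+\ell s)\hat L$. It remains to note that $|v|_1>\rho$.

The process $X^*$ is assembled from the following pieces. For $w\in G$ and $\eta>0$, a *$(w,\eta)$-step* is the process $Y\in\mathcal A$ with constant control $u(w)$, stopped when
$$S^*_t=w\cdot Y_t-\tfrac\eta2|Y_t|^2$$
leaves $(-1,1)$. The step is a *success* if $S^*$ ends at $+1$. We denote the probability of success by $p(w,\eta)$.

**Lemma 2.2.** *There are constants $\bar\eta\in(0,1]$, $\kappa_1\in(0,\frac12]$ and $C_1\in(0,\frac1{2\bar\eta}]$ with the following property. Let $0<\eta\le\bar\eta$, $\varepsilon\in(0,1]$, $\lambda=(1+\varepsilon)\Lambda$, $v,w\in G$ and $X\in\mathcal A$. Stop $X$ when*
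$$S_t=\kappa_1\varepsilon-C_1\eta+v\cdot\lambda X_t+\tfrac\eta2|\lambda X_t|^2$$
*leaves $(-1,1)$.*

*(a) Both the stopped process $\lambda X$ and the $(w,\eta)$-step have positive and a.s. finite duration. Their norms stay below $C/\eta$ and are at least $\kappa$ at the end.*

*(b) If $R(\Lambda v)\ge1$, then $S$ ends at $+1$ with probability at most $p(w,\eta)$.*

*The same holds conditionally on $\mathcal F_0$ when $v$ and $w$ are $\mathcal F_0$-measurable.*

*Proof.* All expectations below may be read as conditional on $\mathcal F_0$. Both $S$ and $S^*$ have the form
$$J_t=\delta+z\cdot V_t+\tfrac\theta2|V_t|^2,$$
where $|\delta|\le\frac12$, $z\in G$, $\theta=\pm\eta$, and $V$ is $\nu$ times an admissible process with $1\le\nu\le2\Lambda$. Let $\zeta$ be the exit time of $J$ from $(-1,1)$, and put $z_t=z+\theta V_t$. Then
$$|z_t|^2=|z|^2+2\theta(J_t-\delta),\qquad dJ_t=z_t\cdot dV_t+\tfrac\theta2\nu^2\operatorname{tr}(\sigma_t\sigma_t^\top)\,dt .$$
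For small $\bar\eta$, the first identity gives $\kappa\le|z_t|\le C$ up to time $\zeta$. Thus $J$ has bounded drift, and its variance rate is bounded above and away from zero.

Itô's formula for $e^{\beta J}$, with a large constant $\beta$, gives $\mathbb E[(\zeta-t)^+\mid\mathcal F_t]\le C1_{\{\zeta>t\}}$. Hence $\mathbb E\zeta^2\le C$. Itô's formula for $J^2$ gives $\mathbb E\zeta\ge\kappa$. Since $|V_t|=|z_t-z|/\eta$ and $|J_\zeta-\delta|\ge\frac12$, part (a) follows.

Next,
$$\mathbb Ee^{-J_\zeta}=e^{-\delta}+\mathbb E\int_0^\zeta e^{-J_t}\Big(H_{u_t}(\nu z_t)-\tfrac\theta2\nu^2\operatorname{tr}(\sigma_t\sigma_t^\top)\Big)dt .$$
We have $|H_{u_t}(\nu z_t)-H_{u_t}(\nu z)|\le C\eta|V_t|$. By the inequalities of Cauchy–Schwarz and Doob,
$$\mathbb E\int_0^\zeta|V_t|\,dt\le\Big(\mathbb E\zeta^2\cdot\mathbb E\sup_{t\le\zeta}|V_t|^2\Big)^{1/2}\le C .$$
Consequently there is a constant $C_0$ such that
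$$\Big|\mathbb Ee^{-J_\zeta}-e^{-\delta}-\mathbb E\int_0^\zeta e^{-J_t}H_{u_t}(\nu z)\,dt\Big|\le C_0\eta .$$

For $J=S^*$ we have $\delta=0$, and $H_{u(w)}(w)\le0$ by (2.1), because $G\subset L$. Thus $\mathbb Ee^{-S^*_\zeta}\le1+C_0\eta$.

For $J=S$ in case (b) we have $R(\lambda v)\ge1+\varepsilon$. By (2.1), $H_u(\lambda v)\ge\kappa\varepsilon$ for all $u\in\mathcal K$. Thus
$$\mathbb Ee^{-S_\zeta}\ge1-\delta+\kappa_1\varepsilon-C_0\eta$$
for some $\kappa_1\in(0,\frac12]$ which does not depend on $\delta\in[-\frac12,\frac12]$. Put $C_1=2C_0$, and decrease $\bar\eta$ so that $C_1\bar\eta\le\frac12$. For $\delta=\kappa_1\varepsilon-C_1\eta$ the last bound equals $1+C_0\eta$. Both terminal values lie in $\{-1,1\}$, so (b) follows. $\square$

Now fix $n_0\ge\bar\eta^{-2}$ and $w_0\in G$. Put $h_n=\sqrt{n+n_0}$, $\eta_n=1/h_n$ and $U_0=0$. **The process $X^*$** performs a $(w_n,\eta_n)$-step starting at time $U_n$. When this step ends, at time $U_{n+1}$, it sets
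$$w_{n+1}=\Pi\big(w_n-\eta_n(X^*_{U_{n+1}}-X^*_{U_n})\big).\tag{2.4}$$
So $X^*$ always maximizes the ratio of drift to variance for some weighted sum, and it moves weight towards the lines which have just made losses.

The coefficients of $X^*$ are bounded, so it would converge at $\lim_nU_n$ if this time were finite. Each step has a displacement of at least $\kappa$. Hence $U_n\to\infty$ and $X^*\in\mathcal A$. The construction involves neither $\varepsilon$ nor a competing process.

To measure the lead $D\in\mathbb R^d$ of a competitor, we define, for $w\in G$ and $h>0$,
$$\Psi(D,w,h)=\max_{z\in G}\{z\cdot D+h\,g(z,w)\},\qquad g(z,w)=\tfrac12|z-w|^2-|z|^2 .$$
With $b_0=\max_{z\in G}|z|^2$ we have $|g|\le b_0$. The function being maximized has Hessian $-h\,\mathrm{Id}$. Its unique maximizer is $v=\Pi(D/h-w)$, and $\Psi$ is continuously differentiable in $D$ with gradient $v$.

**Lemma 2.3.** *Let $\Psi=\Psi(D,w,h)$, with maximizer $v$.*

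*(a) $D^i\le(\Psi+b_0h)/\rho$ for all $i$.*

*(b) If $\Psi>b_0h$, then $R(\Lambda v)\ge1$.*

*(c) For all $x,y\in\mathbb R^d$,*
$$\Psi\big(D+x-y,\Pi(w-y/h),h\big)\le\Psi+\Big(v\cdot x+\frac{|x|^2}{2h}\Big)-\Big(w\cdot y-\frac{|y|^2}{2h}\Big).$$

*(d) Let $b\ge b_0$ and $b_1=\ell(b+1)+1$. If $\Psi\le bh$, then $\Psi\big(D\vee(-b_1h\mathbf 1),w,h\big)\le bh$.*

*Proof.* (a) Take $z=\rho e_i$.

(b) The gradient of the objective at $v$ is $N=D-h(v+w)$, and
$$\Psi=v\cdot N+\tfrac h2(|v|^2+|w|^2).\tag{2.5}$$
If $\Psi>b_0h$, then $v\cdot N>0$. By optimality of $v$, the conclusion of (G1) fails, so $R(\Lambda v)\ge1$.

(c) Let $z\in G$ and $w'=\Pi(w-y/h)$. Since $|z-w'|\le|z-w+y/h|$,
$$z\cdot(D+x-y)+hg(z,w')\le\big[z\cdot D+hg(z,w)\big]+z\cdot x-w\cdot y+\frac{|y|^2}{2h}.$$
By strong concavity, the bracket is at most $\Psi-\frac h2|z-v|^2$. Now use $(z-v)\cdot x\le\frac h2|z-v|^2+\frac1{2h}|x|^2$.

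(d) Consider first any $D$ with $bh<\Psi<(b+1)h$, and suppose that $v^i>0$. By (b), (G2) and optimality, $N\cdot(-e_i-\ell v)\le0$. Together with (2.5) this gives
$$D^i\ge N^i\ge-\ell\,v\cdot N\ge-\ell\Psi>-b_1h .$$
In this range of $\Psi$, therefore, $\partial\Psi/\partial D^i=v^i=0$ whenever $D^i\le-b_1h$.

Now let $\Psi\le bh$, and move linearly from $D$ to $D\vee(-b_1h\mathbf 1)$. The only coordinates which change are at most $-b_1h$. The derivative of $\Psi$ along this segment thus vanishes whenever $bh<\Psi<(b+1)h$, so $\Psi$ cannot rise above $bh$. $\square$

Let $M$ and $M^*$ be the componentwise running maxima of $X$ and $X^*$. The case $\alpha=0$ of the next theorem compares the processes themselves, and the case $\alpha>0$ compares their drawdowns.

**Theorem 2.4.** *Assume (A1) and (A2). There is a constant $C$ such that for all $X\in\mathcal A$, $\varepsilon\in(0,1]$ and $\alpha\in[0,1)$,*
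$$(1+\varepsilon)\Lambda\,(X-\alpha M)\ \preceq\ X^*-\alpha M^*+\frac{C}{(1-\alpha)\varepsilon}\mathbf 1 .$$

*Proof.* Put
$$\lambda=(1+\varepsilon)\Lambda,\qquad \beta=\frac{\kappa_1\varepsilon}{\max_{z\in G}|z|_1},\qquad b=b_0+3C_1+2,$$
and take $b_1$ from Lemma 2.3(d).

*Step 1: the coupling.* Enlarge the space carrying $X$ by uniform variables $\xi_n,\xi_n'$, $n\ge0$, independent of each other and of the original space. Let $(\mathcal F^n_t)$ be the original filtration, initially enlarged by $\xi_j,\xi_j'$ for $j<n$.

We construct recursively $(\mathcal F^n_t)$-stopping times $T_n$, vectors $D_n$ and the steps of a copy of $X^*$, starting from $T_0=0$ and $D_0=0$. The first $n$ steps, as well as $w_n$ and $D_n$, will be measurable with respect to $\mathcal G_n=\mathcal F^n_{T_n}$.

Let $v_n$ be the maximizer for $\Psi_n:=\Psi(D_n,w_n,h_n)$. Apply Lemma 2.2, with $v_n,w_n,\eta_n$, to the admissible process $X_{T_n+\cdot}-X_{T_n}$. Call the exit time $T_{n+1}-T_n$ and the exit value $S_n\in\{-1,1\}$. Put
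$$q_n=\mathbb P(S_n=1\mid\mathcal G_n),\qquad p_n=p(w_n,\eta_n).$$
Define $S_n^*\in\{-1,1\}$ as follows.

- If $R(\Lambda v_n)\ge1$, then $q_n\le p_n$ by Lemma 2.2(b). Set $S_n^*=1$ exactly when $S_n=1$ or $(1-q_n)\xi_n\le p_n-q_n$.
- Otherwise, set $S_n^*=1$ exactly when $\xi_n\le p_n$.

In both cases $\mathbb P(S_n^*=1\mid\mathcal G_n)=p_n$. By Lemma 2.3(b),
$$\Psi_n>b_0h_n\quad\Longrightarrow\quad S_n\le S_n^*.\tag{2.6}$$

Use $\xi'_n$ to sample a $(w_n,\eta_n)$-step, conditioned on success if $S_n^*=1$ and on failure otherwise. Append it to $X^*$ and define $w_{n+1}$ by (2.4). Given $\mathcal G_n$, this piece has the law of an unconditioned $(w_n,\eta_n)$-step. The concatenation therefore has the law of $X^*$. Finally put
$$x_n=\lambda(X_{T_{n+1}}-X_{T_n}),\qquad y_n=X^*_{U_{n+1}}-X^*_{U_n},$$
$$\tilde D_{n+1}=D_n+x_n-y_n+\beta\mathbf 1,\qquad D_{n+1}=\tilde D_{n+1}\vee(-b_1h_{n+1}\mathbf 1).$$

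Since $|x_n|\ge\kappa$ and $X$ is continuous, $T_n\to\infty$. Let $T$ and $U$ be the piecewise linear homeomorphisms with $T(n)=T_n$ and $U(n)=U_n$.

*Step 2: $\Psi_n\le bh_n$ for all $n$.* This holds for $n=0$ because $|g|\le b_0$. Suppose it holds for $n$. By the definition of the exit values,
$$v_n\cdot x_n+\tfrac{\eta_n}2|x_n|^2=S_n-\kappa_1\varepsilon+C_1\eta_n,\qquad w_n\cdot y_n-\tfrac{\eta_n}2|y_n|^2=S_n^* .$$
Adding $\beta\mathbf 1$ to $D$ raises $\Psi$ by at most $\kappa_1\varepsilon$. Replacing $h_n$ by $h_{n+1}$ raises it by at most $b_0(h_{n+1}-h_n)$. Since $\eta_n\le3(h_{n+1}-h_n)$, Lemma 2.3(c) gives
$$\Psi(\tilde D_{n+1},w_{n+1},h_{n+1})\le\Psi_n+S_n-S_n^*+b(h_{n+1}-h_n).$$
If $\Psi_n>b_0h_n$, then $\Psi_n+S_n-S_n^*\le bh_n$ by (2.6). Otherwise $\Psi_n+S_n-S_n^*\le b_0h_n+2\le bh_n$. So the right-hand side is at most $bh_{n+1}$, and Lemma 2.3(d) completes the induction.

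*Step 3: the comparison.* Step 2, Lemma 2.3(a) and the definition of $D_n$ give $|D_n|\le Ch_n$. Put $Z_t=X^*_{U(t)}-\lambda X_{T(t)}$. Then
$$Z_{n+1}-Z_n\ge\beta\mathbf 1-(D_{n+1}-D_n).$$
By Lemma 2.2(a), $Z$ oscillates by at most $Ch_n$ on $[n,n+1]$. Summing, we obtain
$$Z_t-Z_s\ge\big(\beta(t-s)-C\sqrt{t+1}\big)\mathbf 1,\qquad0\le s\le t .$$
Since $Z_0=0$, it follows that
$$Z_t-\alpha Z_s=\alpha(Z_t-Z_s)+(1-\alpha)Z_t\ge\big((1-\alpha)\beta t-C\sqrt{t+1}\big)\mathbf 1\ge-\frac{C}{(1-\alpha)\varepsilon}\mathbf 1 .$$
Fix $t$ and $i$, and choose $s\le t$ with $X^{*i}_{U(s)}=M^{*i}_{U(t)}$. As $X^i_{T(s)}\le M^i_{T(t)}$,
$$X^{*i}_{U(t)}-\alpha M^{*i}_{U(t)}\ge\lambda\big(X^i_{T(t)}-\alpha M^i_{T(t)}\big)+Z_t^i-\alpha Z_s^i .$$
This proves the theorem. $\square$

We now show that neither the factor nor the order of the shift can be improved.

**Theorem 2.5.** *Assume (A1) and (A2), and let $Y\in\mathcal A$.*

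*(a) Let $\lambda>0$. If for every $X\in\mathcal A$ there is a constant $c$ with $\lambda X\preceq Y+c\mathbf 1$, then $\lambda\ge\Lambda$.*

*(b) Suppose that $R=1$ on a segment with endpoints $w_+\ne w_-$. There is $\kappa_2>0$, independent of $Y$, such that for $\varepsilon\in(0,1]$ and $c\ge0$,*
$$I^Y(w_\pm)\le_{st}(1+\varepsilon)\mathcal E+c\ \text{ for both signs}\quad\Longrightarrow\quad c\ge\frac{\kappa_2}\varepsilon-\log\frac6\varepsilon .\tag{2.7}$$
*In particular, if $\varepsilon$ is small and $(1+\varepsilon)X\preceq Y+c\mathbf 1$ for all $X\in\mathcal A$, then $c\ge\kappa/\varepsilon$. This holds even if $Y$ depends on $\varepsilon$.*

*Proof.* (a) Let $w=w_1+\dots+w_m$ with $w_j\in\mathbb R^d_+\setminus\{0\}$. Since $I^Y(w)\le\sum_jI^Y(w_j)$, (2.2) gives, for $r>0$,
$$\exp\Big(-r\,\frac{\sum_jR(w_j)}{R(w)}\Big)\le\mathbb P\Big(I^Y(w)>r\sum_jR(w_j)\Big)\le\sum_j\mathbb P\big(I^Y(w_j)>rR(w_j)\big).\tag{2.8}$$
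Apply (2.3) to the constant controls $u(w_j)$. It shows that the right-hand side is $O(e^{-r/\lambda})$ as $r\to\infty$. Hence $R(w)\le\lambda\sum_jR(w_j)$.

(b) Here constants may also depend on the segment. Let $(u_s)$ be the control of $Y$, and let $z_s$ be the unique minimizer of the strictly convex function $H_{u_s}$ on the segment. It is a continuous function of $u_s$. By (2.1) and optimality,
$$H_{u_s}(z_s)\ge0,\qquad(w_\pm-z_s)\cdot\nabla H_{u_s}(z_s)\ge0 .$$
Fix $t>0$, put $F=-\int_0^tz_s\cdot dY_s$, and define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int_0^tz_s^\top\sigma_s\,dW_s-\frac12\int_0^t|\sigma_s^\top z_s|^2ds\Big)=\exp\Big(F-\int_0^tH_{u_s}(z_s)\,ds\Big)\le e^F .$$
By Girsanov's theorem, $dY_s=-\nabla H_{u_s}(z_s)\,ds+\sigma_s\,d\tilde W_s$ on $[0,t]$, with a $\mathbb Q$-Brownian motion $\tilde W$. Therefore $\mathbb E_{\mathbb Q}F\le Ct$, and
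$$-w_\pm\cdot Y_t-F=\int_0^t(z_s-w_\pm)\cdot dY_s\ \ge\ N_\pm:=\int_0^t(z_s-w_\pm)^\top\sigma_s\,d\tilde W_s .$$
Under $\mathbb Q$ the variables $N_\pm$ are centered. Their difference has second moment at least $\kappa t$ and fourth moment at most $Ct^2$. By Hölder's inequality, $V=\max_\pm(-w_\pm\cdot Y_t)$ satisfies
$$\mathbb E_{\mathbb Q}(V-F)\ge\tfrac12\mathbb E_{\mathbb Q}|N_+-N_-|\ge\kappa\sqrt t .$$
On the other hand, $V\le\max_\pm I^Y(w_\pm)$. The hypothesis in (2.7) gives
$$\mathbb E_{\mathbb P}\,e^{V/(1+2\varepsilon)}\le2e^c\,\frac{1+2\varepsilon}\varepsilon\le\frac{6e^c}\varepsilon .$$
By Jensen's inequality and $d\mathbb Q/d\mathbb P\le e^F$,
$$\frac{\kappa\sqrt t-2C\varepsilon t}{1+2\varepsilon}\le\mathbb E_{\mathbb Q}\Big[\frac V{1+2\varepsilon}-F\Big]\le\log\mathbb E_{\mathbb P}\,e^{V/(1+2\varepsilon)}\le c+\log\frac6\varepsilon .$$
The choice $\sqrt t=\kappa/(4C\varepsilon)$ proves (2.7). The last assertion follows from (2.3), applied to the constant controls $u(w_\pm)$. $\square$

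## 3. Some Special Models

### 3.1. Separately Controlled Lines

Suppose that line $i$ chooses its row $s_i$ of the volatility matrix from a compact convex set $\Sigma_i\subset\mathbb R^k$. It then has drift $f_i(s_i)$, where $f_i$ is continuous and concave. There is no joint constraint on these choices, but the lines may be correlated.

**Proposition 3.1.** *If this model satisfies (A1) and (A2), then $\Lambda=1$.*

*Proof.* Let $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$ be optimal in (1.1) for $w$ and $\tilde w$, with rows $s_i$ and $\tilde s_i$. Let line $i$ use the row $(w^is_i+\tilde w^i\tilde s_i)/(w^i+\tilde w^i)$, or any row if the denominator vanishes. Then $(w+\tilde w)\cdot X$ has volatility vector $\sigma^\top w+\tilde\sigma^\top\tilde w$. By concavity its drift is at least $w\cdot\mu+\tilde w\cdot\tilde\mu$. The Cauchy–Schwarz inequality gives
$$R(w+\tilde w)\le\frac{|\sigma^\top w+\tilde\sigma^\top\tilde w|^2}{2(w\cdot\mu+\tilde w\cdot\tilde\mu)}\le R(w)+R(\tilde w).\qquad\square$$

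### 3.2. Switching a Shared Resource

Suppose that a unit drift can be given to one of $d$ independent Brownian motions at a time, as in [11] for $d=2$. Then $\mathcal K=\{(e_j,\mathrm{Id}):1\le j\le d\}$ and $R(w)=|w|^2/(2\max_jw^j)$. We claim that
$$\Lambda=\frac{1+\sqrt d}2 .$$
If $R(w)=1$, then $|w-e_j|=1$ for some $j$, and so $|w|_1\le1+\sqrt d$. Hence
$$\frac{|w|_1}{1+\sqrt d}\le R(w)\le\frac{|w|_1}2,$$
which gives the upper bound. For the lower bound take $w_j=e_j+d^{-1/2}\mathbf 1$. Then $R(w_j)=1$, while $R(\sum_jw_j)=d(1+\sqrt d)/2$.

### 3.3. Brownian Motions with Drift

Let $X$ and $Y$ be Brownian motions started at $0$, with drifts $\mu,m$ and positive definite covariance matrices $a,\tilde a$. Without time changes, $X_1\le_{st}Y_1+c\mathbf 1$ forces $a=\tilde a$, since stochastically ordered normal laws on $\mathbb R$ have equal variances. With time changes this restriction disappears.

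**Corollary 3.2.** *Suppose that all coordinates of $m$ are positive. If*
$$\frac{w\cdot\mu}{w^\top aw}<\frac{w\cdot m}{w^\top\tilde aw}\qquad\text{for all }w\in\mathbb R^d_+\setminus\{0\},$$
*then $X\preceq Y+c\mathbf 1$ for some constant $c$. Conversely, this relation implies the inequalities with $\le$ in place of $<$.*

*Proof.* By compactness of the unit simplex, the inequalities remain true for $X/(1+\varepsilon)$ if $\varepsilon$ is small. Let $\mathcal K$ consist of the coefficients of $X/(1+\varepsilon)$ and those of $Y$. Then $u(w)$ is always the latter pair, so $X^*$ has the law of $Y$. Moreover, $R(w)=w^\top\tilde aw/(2w\cdot m)$ is subadditive, as in Proposition 3.1. Theorem 2.4 gives the first claim.

For the converse we may assume $w\cdot\mu>0$. Then $I^X(w)$ and $I^Y(w)$ are exponential, and (2.3) orders their rates. $\square$

## 4. Minimizing Several Ruin Probabilities at Once

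Call a Borel set $B$ of continuous $\mathbb R^d$-valued paths a *ruin event* if

- $f\in B$ and $\tilde f\le f$ imply $\tilde f\in B$, and
- $B$ is invariant under multiplication by positive constants and under increasing homeomorphisms of time.

Examples are ruin of some line, ruin of a weighted sum, simultaneous ruin of all lines (see [6] for such criteria), and ruin of at least $j$ lines at possibly different times. For $x\in\mathbb R^d_+$ and $\alpha\in[0,1)$ put
$$\psi^X_{B,\alpha}(x)=\mathbb P\big((x+X)-\alpha(x+M)\in B\big).$$
This is a ruin probability for $\alpha=0$ and a drawdown probability for $\alpha>0$.

**Theorem 4.1.** *Assume (A1) and (A2). For each $\alpha\in[0,1)$ there is $C_\alpha$ such that for all ruin events $B$ and all $x\in\mathbb R^d_+$,*
$$\psi^{X^*}_{B,\alpha}\big(\Lambda x+C_\alpha\sqrt{1+|x|}\,\mathbf 1\big)\le\inf_{X\in\mathcal A}\psi^X_{B,\alpha}(x).$$
*If $\Lambda=1$ and $\{R=1\}$ contains a nondegenerate segment, then no admissible process has this property for $\alpha=0$ with extra capital $o(\sqrt{|x|})$ as $|x|\to\infty$.*

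*Proof.* Let $\lambda=(1+\varepsilon)\Lambda$ and $x'=\lambda x+C(1-\alpha)^{-2}\varepsilon^{-1}\mathbf 1$. By Theorem 2.4,
$$\lambda\big((x+X)-\alpha(x+M)\big)\preceq(x'+X^*)-\alpha(x'+M^*).$$
The properties of $B$ give $\psi^{X^*}_{B,\alpha}(x')\le\psi^X_{B,\alpha}(x)$. Choose $\varepsilon=(1+|x|)^{-1/2}$ and use that $\psi^{X^*}_{B,\alpha}$ is decreasing.

Suppose now that $Y$ needs only extra capital $o(\sqrt{|x|})$. Let $w_\pm$ be the endpoints of the segment, take $B_\pm=\{f:\inf_tw_\pm\cdot f(t)<0\}$, and let $x$ run through the multiples of $\mathbf 1$. By the equality case of (2.2), for every $\delta>0$ there is $c_\delta\ge0$ with
$$\mathbb P\big(I^Y(w_\pm)>r+\delta\sqrt r+c_\delta\big)\le e^{-r},\qquad r\ge0 .$$
Since $\delta\sqrt r\le\varepsilon r+\delta^2/(4\varepsilon)$, the hypothesis in (2.7) holds with $c=c_\delta+\delta^2/(4\varepsilon)$. For $\delta^2<4\kappa_2$ this contradicts (2.7) as $\varepsilon\to0$. $\square$

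By (2.2), the best decay rate for the ruin probability of $w\cdot X$ is $1/R(w)$.

**Corollary 4.2.** *Assume (A1) and (A2). There is $Y\in\mathcal A$ with*
$$\lim_{r\to\infty}-\frac1r\log\mathbb P\big(I^Y(w)>r\big)=\frac1{R(w)}\qquad\text{for all }w\in\mathbb R^d_+\setminus\{0\}$$
*if and only if $R$ is subadditive. In this case one can take $Y=X^*$.*

*Proof.* Necessity follows from (2.8) as $r\to\infty$. If $\Lambda=1$, then (2.2), (2.3) and Theorem 2.4 give, for every $\varepsilon\in(0,1]$,
$$R(w)\mathcal E\le_{st}I^{X^*}(w)\le_{st}(1+\varepsilon)R(w)\mathcal E+C|w|_1/\varepsilon .\qquad\square$$

### 4.1. Controlling Several Lines by Reinsurance and Investment

The multivariate version of the model in [4, Section 4.4] is
$$dX^i_t=(\theta^iq^i_t-\gamma^i+m\cdot\pi^i_t)\,dt+q^i_t\,dN^i_t+\pi^i_t\cdot d\tilde N_t .$$
Here $q^i_t\in[\underline q,1]$ is the retention level of line $i$, with $\underline q>0$. The vector $\pi^i_t$ of amounts invested in risky assets lies in a compact convex set containing $0$. We assume $\theta^i>\gamma^i$. The claim noise $N$ and the asset noise $\tilde N$ jointly form a Brownian motion with an arbitrary nonsingular covariance matrix.

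Then (A1) and (A2) hold. The volatility row of line $i$ is an injective linear function of $(q^i,\pi^i)$, so the drift is an affine function of this row. By Proposition 3.1, Theorem 4.1 applies with $\Lambda=1$, whatever the correlations.

### 4.2. Controlling Two Lines by Proportional Reinsurance

Take two independent lines without investment,
$$dX^i_t=(q^i_t-\gamma^i)\,dt+q^i_t\,dW^i_t,\qquad q^i_t\in[0.1,1],\qquad\gamma=(0.1,\,0.3).$$
With $y_i=w^iq^i$, the quotient in (1.1) is
$$\frac{y_1^2+y_2^2}{2(y_1+y_2-\gamma\cdot w)}=\gamma\cdot w+\frac{(y_1-\gamma\cdot w)^2+(y_2-\gamma\cdot w)^2}{2(y_1+y_2-\gamma\cdot w)} .$$
The choice $y_1=y_2=\gamma\cdot w$ is admissible for $w$ near $(1,1)$, so $R(w)=\gamma\cdot w$ there. By homogeneity, $\{R=1\}$ contains a segment. Hence the orders $1/\varepsilon$ in Theorem 2.4 and $\sqrt{|x|}$ in Theorem 4.1 are both sharp in this example.

The decay rates of the three basic ruin probabilities are as follows.

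| Strategy | Line 1 | Line 2 | Total surplus |
|---|---|---|---|
| $q\equiv(0.2,\,0.6)$, optimal for each line | $5$ | $5/3$ | $2$ |
| $q\equiv(0.4,\,0.4)$, optimal for the total | $15/4$ | $5/4$ | $5/2$ |
| $X^*$ | $5$ | $5/3$ | $5/2$ |

The first two rows are the values of $2w\cdot\mu/|\sigma^\top w|^2$, and the last row follows from Corollary 4.2. No constant pair of retention levels attains all three optimal rates, but $X^*$ does.
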